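# A FULL-MEMORY SCHEME FOR THE SPLIT FEASIBILITY PROBLEM WITH AN ASYMPTOTICALLY OPTIMAL RATE IN GAUSSIAN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a norm-free projection scheme for the split feasibility problem that retains all past residuals. Each iteration applies the operator and its adjoint once and solves an auxiliary convex problem. For a fixed $m$-sparse signal in $\mathbb R^N$ and $M$ noiseless Gaussian measurements, with $M$ a fixed factor above the $\ell_1$ phase transition, the average contraction factor over $n$ iterations is at most $(1+o(1))\sqrt{m/M}$ with high probability when $\log(N/m)\ll n\ll m$. This is the rate of conjugate gradients on the true support, and it requires no condition on the sizes of the nonzero entries. A proximal variant achieves it without knowing the $\ell_1$ norm of the signal. In the same range, we prove that no algorithm based on matrix–vector products is asymptotically faster.

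**MSC:** 47J25; 65K10; 68Q17; 94A12

**Keywords:** split feasibility problem; compressed sensing; CQ algorithm; matrix–vector complexity

## 1. INTRODUCTION

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C: Ax\in Q\}.\tag{1.1}$$
Its standard solver is Byrne's CQ algorithm [2],
$$x_{n+1}=P_C(x_n-\tau_nA^*r_n),\qquad r_n=(I-P_Q)Ax_n,\tag{1.2}$$
with $\tau_n<2/\|A\|^2$. Yang [3] replaced $C$ and $Q$ by half-spaces. López et al. [4] removed the operator norm by taking
$$\tau_n=\frac{\rho_n\|r_n\|^2}{2\|A^*r_n\|^2},\qquad 0<\rho_n<4.\tag{1.3}$$

In 2020, Kesornprom and Cholamjiak [5] combined two steps of this type with an inertial term $\theta_n(x_n-x_{n-1})$. They proved convergence and counted the iterations needed to recover an $m$-sparse vector $x^*\in\mathbb R^N$ from $M$ Gaussian measurements, with $C$ an $\ell_1$ ball. Remembering one previous iterate lowered the count. This raises two questions: how far can memory lower it, and what is the smallest count possible?

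Let $K$ be the tangent cone of $C$ at $x^*$, and put $\omega=\mathbb E\|P_Kg\|$ for a standard Gaussian vector $g$. Noiseless recovery has a phase transition at $M\approx\omega^2$ [6, 7]. For the $\ell_1$ ball through $x^*$, $\omega^2\approx2m\log(N/m)$ when $m\ll N$.

Oymak, Recht and Soltanolkotabi [8] showed that (1.2), with a suitable constant step, contracts by a constant multiple of $\omega/\sqrt M$ when $M$ is several times $\omega^2$. Close to the transition their factor is about $1-0.3(\sqrt M-\omega)^2/(M+N)$. For approximate message passing [9] with a convex projection, Berthier, Montanari and Nguyen [10] obtained the factor $\omega/\sqrt M$ in the high-dimensional limit. All these guarantees degenerate at or before the transition.

If the support were known, conjugate gradients would contract by the smaller factor $\sqrt{m/M}$ [11]. Rates governed by the support are known once an algorithm has identified it [12, 13], but the identification time depends on the smallest nonzero entry. For a known signal distribution and a fixed number of iterations, Bayesian message passing is asymptotically optimal among first-order methods [14, 15]. Lower bounds against arbitrary matrix–vector algorithms, for worst-case linear systems of given condition number, appear in [16, 17].

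In this paper we reach the factor $\sqrt{m/M}$ by a convex method, with no information about the support or the entries, and we show that it is optimal. The result, proved as Corollary 6.2, is the following.

> *Let $A$ be an $M\times N$ standard Gaussian matrix, $M\le N$, and let $y=Ax^*$. Put $n_*=2\log(1/\epsilon)/\log(M/m)$. Suppose that $\limsup\omega/\sqrt M<1$ and $\log(eN/m)\ll n_*\ll m$. Then*
> $$(4+o(1))\,\frac{\log(1/\epsilon)}{\log(M/m)}\tag{1.4}$$
> *products with $A$ or $A^*$ are necessary and sufficient to recover each fixed $m$-sparse $x^*$ to relative error $\epsilon$ with high probability.*

Thus the leading term involves neither $N$ nor the distance to the phase transition. The upper bounds come from a nonasymptotic analysis that covers every closed convex $C$ and allows Gaussian noise (Theorem 4.2).

The scheme starts from the fact that, for $Q=\{y\}$ and $\rho_n=2$, the gradient step with stepsize (1.3) is the projection onto the hyperplane $\{x:\langle r_n,Ax-y\rangle=0\}$. We keep all these hyperplanes. Accumulating cuts is an established idea [18, 19]. For $C=H_1$ it gives Craig's conjugate gradient method, an inertial iteration with adaptive coefficients; see [20]. Our analysis uses Bolthausen's conditioning technique [21] and a nonlinear analogue of Gaussian bidiagonalization [22]. The new point is that the excess of $\omega$ over $\sqrt m$ comes from a common bias in the error directions, and that orthogonal residuals force this bias to average out.

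## 2. PRELIMINARIES

For a subspace $V$ we write $P_V^\perp=I-P_V$. A vector or matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables, and $g$ denotes such a vector. For a closed convex cone $K$ with polar $K^\circ$, we have
$$\|P_Kv\|=\max_{h\in K,\ \|h\|\le1}\langle v,h\rangle=\operatorname{dist}(v,K^\circ).\tag{2.1}$$

**Lemma 2.1.** [23] *Let $D$ be a nonempty closed convex subset of a Hilbert space.*

*(i) $\langle x-P_Dx,z-P_Dx\rangle\le0$ for all $x$ and all $z\in D$.*

*(ii) If $\|x_n-z\|$ converges for each $z\in D$, and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

**Lemma 2.2.** [24, 25] *Let $\beta>0$.*

*(i) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\beta$ with probability at most $e^{-\beta^2/2}$. In $\mathbb R^d$ we have $\sqrt{d-1}\le\mathbb E\|g\|\le\sqrt d$. An $n\times n$ standard Gaussian matrix has expected norm at most $2\sqrt n$.*

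*(ii) (Gordon) If $A$ is standard Gaussian with $M$ rows and $K$ is a closed convex cone, then with probability at least $1-e^{-\beta^2/2}$,*
$$\|Ah\|\ge(\sqrt{M-1}-\mathbb E\|P_Kg\|-\beta)\|h\|\qquad\text{for all }h\in K.$$

**Lemma 2.3.** *Let $T$ be a nonempty compact subset of the unit ball, let $\psi:T\to\mathbb R$ be continuous, and put*
$$\Omega=\mathbb E\max_{h\in T}\{\langle g,h\rangle-\psi(h)\}.\tag{2.2}$$
*If $G$ is standard Gaussian with $n$ rows, then with probability at least $1-e^{-\beta^2/2}$ we have $\|Gh\|\le\psi(h)+\Omega+\sqrt n+\beta$ for all $h\in T$.*

*Proof.* This is the usual proof of Chevet's inequality. For unit vectors $u,u'\in\mathbb R^n$ and $h,h'\in T$,
$$\mathbb E(\langle u,Gh\rangle-\langle u',Gh'\rangle)^2=\|h-h'\|^2+\langle h,h'\rangle\|u-u'\|^2\le\|h-h'\|^2+\|u-u'\|^2.$$
Apply the Sudakov–Fernique inequality for processes with equal means [26, Theorem 2.2.3] to $\langle u,Gh\rangle-\psi(h)$ and $\langle g,h\rangle+\langle g',u\rangle-\psi(h)$, where $g'$ is an independent standard Gaussian vector. It gives $\mathbb E\max_T(\|Gh\|-\psi(h))\le\Omega+\sqrt n$. Now use Lemma 2.2(i). ∎

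**Lemma 2.4.** [21, 27] *Let $B$ be a random matrix independent of a $\sigma$-field $\mathcal F_0$. At step $i$, observe a product $Bv$ or $B^*u$, where the type of product and the vector are $\mathcal F_{i-1}$-measurable. Let $\mathcal F_i$ be generated by $\mathcal F_{i-1}$ and this observation. Let $V_i$ and $U_i$ be the spans of the vectors $v$ and $u$ used so far. Conditionally on $\mathcal F_i$, the following hold.*

*(i) If $B$ is standard Gaussian, then $P_{U_i}^\perp BP_{V_i}^\perp$ is a standard Gaussian map from $V_i^\perp$ to $U_i^\perp$.*

*(ii) If $B$ is Haar orthogonal and $X_i=V_i+B^*U_i$, then $B|_{X_i^\perp}$ is a uniformly distributed isometry onto $(BX_i)^\perp$.*

Both statements follow by induction from the case of one fixed query.

## 3. WEAK CONVERGENCE THEOREM

We first state the scheme for the general SFP.

**Algorithm 3.1.** Take $x_0\in C$. For $n\ge0$, set
$$r_n=(I-P_Q)Ax_n,\qquad U_n=\operatorname{span}\{r_0,\dots,r_n\},\qquad Q_n=\overline{Q+U_n^\perp},\tag{3.1}$$
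$$x_{n+1}=P_{C\cap A^{-1}Q_n}\,x_n.\tag{3.2}$$

The condition $Ax\in Q_n$ depends on $x$ only through the numbers $\langle A^*r_k,x\rangle$, $k\le n$. Hence an iteration needs one product with $A$ and one with $A^*$. If $Q$ is the closed ball with centre $y$ and radius $\eta\ge0$, then
$$A^{-1}Q_n=\{x:\|P_{U_n}(Ax-y)\|\le\eta\}.\tag{3.3}$$

**Theorem 3.2.** *If $S\ne\emptyset$, the iterates of Algorithm 3.1 converge weakly to a point of $S$.*

*Proof.* Let $z\in S\subset C\cap A^{-1}Q_n$. Lemma 2.1(i) gives
$$\langle x_n-x_{n+1},x_{n+1}-z\rangle\ge0.\tag{3.4}$$
Therefore $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|x_{n+1}-x_n\|^2$. So $\|x_n-z\|$ converges and $x_{n+1}-x_n\to0$.

The inequality $\langle r_n,v-P_QAx_n\rangle\le0$ holds for $v\in Q$. It extends to $v\in Q_n$ because $r_n\in U_n$. Taking $v=Ax_{n+1}$ yields
$$\|r_n\|^2\le\langle r_n,A(x_n-x_{n+1})\rangle,$$
so $r_n\to0$. Since $C$ is weakly closed and $\operatorname{dist}(A\,\cdot\,,Q)$ is weakly lower semicontinuous, all weak cluster points lie in $S$. Apply Lemma 2.1(ii). ∎

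## 4. RATE OF CONVERGENCE THEOREM

From now on $A$ is an $M\times N$ standard Gaussian matrix with $M\le N$. The first lemma applies to any iteration that sees $A$ only through residuals and gradients.

**Lemma 4.1.** *Let $n\ge1$ and $\sqrt n\le\beta\le\sqrt M/12$, and let $T,\psi,\Omega$ be as in Lemma 2.3. Suppose that $h_0\in\mathbb R^N$ is deterministic and that each $h_k$ is a Borel function of $(Ah_j,A^*Ah_j)_{j<k}$. Put $V_k=\operatorname{span}\{h_0,\dots,h_k\}$, $U_k=AV_k$ and $U_{-1}=\{0\}$.*

*With probability at least $1-3e^{-\beta^2/2}$, the following holds for every $k\le n$ such that $h_0,\dots,h_k$ are linearly independent:*
$$\|P_{U_{k-1}}^\perp Ah_k\|\le\tfrac76\sqrt M\,\|h_k\|,\tag{4.1}$$
*and, if $k<n$,*
$$(\sqrt M-6\beta)\|P_{V_k}h\|\le\|P_{U_k}Ah\|+\psi(h)+\Omega+2\beta\qquad\text{for all }h\in T.\tag{4.2}$$

*Proof.* Let $v_0,\dots,v_n$ be obtained from $h_0,\dots,h_n$ by Gram–Schmidt orthonormalization. From the first linear dependence onwards, extend the orthonormal family by a fixed Borel rule, and let $V_k$ mean $\operatorname{span}\{v_0,\dots,v_k\}$. Write
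$$P_{U_{k-1}}^\perp Av_k=\chi_ku_k,\qquad \chi_k\ge0,\quad\|u_k\|=1.$$

Reveal $Av_0,A^*u_0,Av_1,A^*u_1,\dots$ in this order. Up to the first dependence, the first $2k$ products determine $Ah_j$ and $A^*Ah_j$ for $j<k$, and hence $h_k$. So Lemma 2.4(i) applies. It shows that $\chi_k$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^{M-k}$. It also shows that $P_{V_k}^\perp A^*u_k$ is standard Gaussian in $V_k^\perp$, given the preceding products.

Almost surely $u_0,\dots,u_k$ is an orthonormal basis of $U_k$. Since $u_k\perp AV_{k-1}$, we have $P_{V_k}A^*u_k=\chi_kv_k$.

Let $\Gamma=(\Gamma_{kj})_{0\le j,k<n}$ be lower triangular and independent of $A$, with independent $N(0,1)$ entries on and below the diagonal. Define
$$g_k=P_{V_k}^\perp A^*u_k+\sum_{j\le k}\Gamma_{kj}v_j,\qquad 0\le k<n.$$
Given the preceding products and the preceding rows of $\Gamma$, the vector $g_k$ is standard Gaussian in $\mathbb R^N$. Thus the matrix $G$ with rows $g_0,\dots,g_{n-1}$ is standard Gaussian. For every $h$,
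$$\chi_i\langle v_i,h\rangle-\sum_{j\le i}\Gamma_{ij}\langle v_j,h\rangle=\langle u_i,Ah\rangle-\langle g_i,h\rangle.$$
Taking Euclidean norms over $0\le i\le k$ gives
$$\Big(\min_{i<n}\chi_i-\|\Gamma\|\Big)\|P_{V_k}h\|\le\|P_{U_k}Ah\|+\|Gh\|.\tag{4.3}$$

By Lemma 2.2(i), the bounds $\chi_i\ge\sqrt M-3\beta$ for $i<n$ and $\chi_i\le\sqrt M+2\beta$ for $i\le n$ fail with total probability at most $(2n+1)e^{-2\beta^2}\le e^{-\beta^2/2}$. The upper bounds imply (4.1), because $P_{U_{k-1}}^\perp Ah_k=\langle h_k,v_k\rangle\chi_ku_k$.

The matrix $\Gamma$ is a conditional expectation of a full standard Gaussian matrix, so $\mathbb E\|\Gamma\|\le2\sqrt n$. Hence $\|\Gamma\|\le3\beta$ except with probability $e^{-\beta^2/2}$. Inserting these bounds and Lemma 2.3 in (4.3) proves (4.2). ∎

Fix a closed convex set $C\subset\mathbb R^N$ and points $x^*,x_0\in C$, none of which depends on $A$. Let $K$ be the closed cone generated by $C-x^*$, and put
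$$\omega=\mathbb E\|P_Kg\|,\qquad \sigma=\sqrt M-\omega.$$
The rate will be governed by the function
$$W(\alpha)=\min_{b\in\mathbb R^N}\big\{\mathbb E\|P_K(g-b)\|+\alpha\|b\|\big\},\qquad\alpha>0.\tag{4.4}$$
The minimum exists by coercivity.

**Theorem 4.2.** *Let $y=Ax^*+\nu\xi$, where $\nu\ge0$ and $\xi$ is standard Gaussian and independent of $A$. Let $Q$ be the closed ball with centre $y$ and fixed radius $\eta\ge0$. Suppose that $n\ge1$, $\sqrt n\le\beta\le\sigma/12$ and $0<\mu\le\sigma/2$. Put*
$$\alpha=\frac{2(\sqrt{M/n}+\mu)}{\sigma},\qquad q=\frac{W(\alpha)+3\beta+\mu}{\sqrt M-6\beta}.$$
*Outside an event of probability at most $4e^{-\beta^2/2}$, if $\nu\|\xi\|\le\eta$, then Algorithm 3.1 satisfies*
$$\|x_n-x^*\|\le\max\big\{q^n(\|x_0-x^*\|+\nu),\ \eta/\mu\big\}.\tag{4.5}$$
*When $\nu=\eta=0$, one may take $\mu=0$ and read $\eta/\mu$ as $0$.*

*Proof.* We absorb the noise into an extra column by setting
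$$\tilde A=[A,-\xi],\qquad h_k=(x_k-x^*,\nu),\qquad\tilde K=K\times\mathbb R.$$
Then $\tilde Ah_k=Ax_k-y$ and $h_k\in\tilde K$. To define the iterates on the whole probability space, put $x_{k+1}=x_k$ whenever the set in (3.2) is empty.

The residual $r_j$ is a multiple of $\tilde Ah_j$, with a coefficient determined by $\|\tilde Ah_j\|$. Moreover,
$$\langle r_j,Ax-y\rangle=\langle A^*r_j,x-x_j\rangle+\langle r_j,\tilde Ah_j\rangle.$$
By (3.3), the sequence $\{h_k\}$ therefore satisfies the hypothesis of Lemma 4.1 for $\tilde A$.

Let $b$ attain (4.4), and put $\tilde b=(b,0)$. Apply Lemma 4.1 with $T=\{h\in\tilde K:\|h\|\le1\}$ and $\psi(h)=\langle\tilde b,h\rangle$. By (2.1),
$$\Omega+\alpha\|b\|\le W(\alpha)+1\le W(\alpha)+\beta.\tag{4.6}$$
Since $\sqrt{M-1}-(\omega+1)-\beta\ge\sigma-3\beta$, Lemma 2.2(ii) gives
$$\|\tilde Ah\|\ge\tfrac34\sigma\|h\|\qquad\text{for all }h\in\tilde K.\tag{4.7}$$
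The two lemmas fail with total probability at most $4e^{-\beta^2/2}$. Assume that their conclusions hold and that $\nu\|\xi\|\le\eta$, so that $x^*\in S$.

By (3.4), $\|h_k\|^2\le\langle h_{k-1},h_k\rangle$. In particular, $\|h_k\|$ is nonincreasing. We may assume that $\|h_n\|>\eta/\mu$. Then, for all $k\le n$,
$$h_k\ne0,\qquad\eta\le\mu\|h_k\|,\qquad\|\tilde Ah_k\|>\eta.$$
Thus $r_k\ne0$, and the spaces $U_k$ of the algorithm coincide with those of Lemma 4.1. The vectors $h_0,\dots,h_n$ are linearly independent, since $h_k\in V_{k-1}$ together with (3.3) would give $\|\tilde Ah_k\|\le\eta$.

Put $e_k=h_k/\|h_k\|$ and $q_k=\|h_k\|/\|h_{k-1}\|$. For $1\le k\le n$,
$$q_k\le\langle e_{k-1},e_k\rangle\le\|P_{V_{k-1}}e_k\|,\qquad\|P_{U_{k-1}}\tilde Ae_k\|\le\mu.$$
It follows from (4.2) that
$$(\sqrt M-6\beta)\,q_k\le\mu+\langle\tilde b,e_k\rangle+\Omega+2\beta.\tag{4.8}$$

We next show that the average direction $\bar e=\frac1n\sum_{k=1}^ne_k$ is short. The vectors $P_{U_{k-1}}^\perp\tilde Ae_k\in U_k\cap U_{k-1}^\perp$ are mutually orthogonal. By (4.1),
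$$\|\tilde A\bar e\|\le\tfrac76\sqrt{M/n}+\mu.$$
Convexity gives $\bar e\in\tilde K$, so (4.7) implies $\|\bar e\|\le\alpha$.

Averaging (4.8) and using (4.6), we obtain $\frac1n\sum_{k=1}^nq_k\le q$. The arithmetic–geometric mean inequality gives $\|h_n\|\le q^n\|h_0\|$, which proves (4.5). ∎

In the noiseless case $\alpha$ decays like $n^{-1/2}$. The next result shows what this gains over $\omega$.

**Proposition 4.3.**

*(i) For every $C$, we have $W(\alpha)\le\omega$ and $\lim_{\alpha\downarrow0}W(\alpha)\le\sqrt{\dim(K\cap-K)}$.*

*(ii) If $x^*$ has $m\ge1$ nonzero entries and $C=\{x:\|x\|_1\le\|x^*\|_1\}$, then*
$$W(\alpha)\le\sqrt{m+Ne^{-\lambda^2/2}}+\alpha\lambda\sqrt m\qquad\text{for all }\lambda\ge0.$$

*(iii) If $x^*$ is a $d\times d$ matrix of rank $r\ge1$ and $C$ is the nuclear norm ball through $x^*$, then*
$$W(\alpha)\le(1+3\alpha)\sqrt{r(2d-r)+2}.$$

*Proof.* (i) The choice $b=0$ gives the first bound. Let $z$ lie in the relative interior of $K^\circ$, and take $b=-\lambda z$. As $\lambda\to\infty$, the sets $K^\circ-\lambda z$ increase to $\operatorname{span}K^\circ=(K\cap-K)^\perp$. By (2.1) and dominated convergence, $\mathbb E\|P_K(g+\lambda z)\|\to\mathbb E\|P_{K\cap-K}g\|$. Let first $\alpha\to0$ and then $\lambda\to\infty$.

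(ii) Let $J$ be the support of $x^*$, let $s=\operatorname{sign}x^*$, and take $b=-\lambda s$. Since $\lambda\,\partial\|\cdot\|_1(x^*)\subset K^\circ$,
$$\|P_K(g+\lambda s)\|^2\le\sum_{j\in J}g_j^2+\sum_{j\notin J}(|g_j|-\lambda)_+^2.\tag{4.9}$$
The claim follows from Jensen's inequality and
$$\mathbb E(|g_j|-\lambda)_+^2=\sqrt{2/\pi}\int_0^\infty u^2e^{-(u+\lambda)^2/2}\,du\le e^{-\lambda^2/2}.$$

(iii) Let $x^*=U\Sigma V^*$ be a compact singular value decomposition. Let $F$ be the space of matrices $Z$ with $U^*Z=0$ and $ZV=0$; it has codimension $r(2d-r)$. The subdifferential of the nuclear norm at $x^*$ is $\{UV^*+Z:Z\in F,\ \|Z\|_{\rm op}\le1\}$. For $b=-3\sqrt d\,UV^*$ we therefore have
$$\|P_K(g-b)\|^2\le\|P_F^\perp g\|^2+d\big(\|P_Fg\|_{\rm op}-3\sqrt d\big)_+^2.$$
By Lemma 2.2(i), the last term has mean at most $2de^{-d/2}\le2$. Finally, $\|b\|=3\sqrt{rd}\le3\sqrt{r(2d-r)}$. ∎

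## 5. APPLICATION TO COMPRESSED SENSING

Let $x^*\in\mathbb R^N$ be a fixed vector with $m\ge1$ nonzero entries, and let $y=Ax^*$. In this section $K$, $\omega$ and $\sigma$ refer to $C=\{x:\|x\|_1\le\|x^*\|_1\}$. By symmetry, $\omega$ depends only on $N$ and $m$. Assume that $\sigma>0$, and for $n\ge1$ put
$$\kappa=\sqrt M/\sigma\ge1,\qquad\Lambda=\log(enN/m),\qquad\lambda=\sqrt{2\Lambda}.$$
With this choice,
$$\sqrt{m+Ne^{-\lambda^2/2}}\le\sqrt m\,\Big(1+\frac1{5n}\Big).\tag{5.1}$$
Theorem 4.2 with $\mu=0$ and Proposition 4.3(ii) now give the following.

**Corollary 5.1.** *Let $\sqrt n\le\beta\le\sigma/12$. With probability at least $1-4e^{-\beta^2/2}$, Algorithm 3.1 with this $C$ and $Q=\{y\}$ satisfies*
$$\|x_n-x^*\|\le\left(\frac{\sqrt m\,\big(1+4\kappa\sqrt{\Lambda/n}\big)+3\beta}{\sqrt M-6\beta}\right)^{n}\|x_0-x^*\|.$$

This formulation uses the radius $\|x^*\|_1$, which is usually unknown. The next scheme does not.

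**Algorithm 5.2.** Fix $x_0\in\mathbb R^N$ and $\gamma>0$. For $k\ge0$, set
$$r_k=Ax_k-y,\qquad L_k=\{x:\langle A^*r_j,x-x_j\rangle+\|r_j\|^2=0\text{ for all }j\le k\},\tag{5.2}$$
$$x_{k+1}=\operatorname*{arg\,min}_{x\in L_k}\Big\{\frac{\gamma\|r_k\|}{M}\|x\|_1+\frac12\|x-x_k\|^2\Big\}.\tag{5.3}$$

The equations defining $L_k$ say that $\langle r_j,Ax-y\rangle=0$. Hence $x^*\in L_k$, and the residuals are mutually orthogonal.

**Theorem 5.3.** *Let $\sqrt n\le\beta\le\min\{\sigma/12,\sqrt m\}$ and $\gamma\ge200\kappa^2\sqrt\Lambda$. With probability at least $1-6e^{-\beta^2/2}$, Algorithm 5.2 satisfies*
$$\|x_n-x^*\|\le\left(\frac{\sqrt m\,\big(1+3\kappa\gamma/\sqrt n\big)+2\beta}{\sqrt M-6\beta}\right)^{n}\|x_0-x^*\|.\tag{5.4}$$

*Proof.* Put $h_k=x_k-x^*$. Once $h_k=0$, all later errors vanish, so we need only treat the case in which $h_0,\dots,h_n$ are nonzero. Define $e_k$ and $q_k$ as in the proof of Theorem 4.2.

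Let $J$ be the support of $x^*$ and $s=\operatorname{sign}x^*$. Define
$$p(h)=\sum_{j\notin J}|h_j|,\qquad\phi(h)=\langle s,h\rangle+p(h).$$
The function $\phi$ is sublinear, $K=\{\phi\le0\}$, and $\phi(h)\le\|x^*+h\|_1-\|x^*\|_1$.

Apply Lemma 4.1 with $T$ the unit ball and $\psi=\lambda p$. The maximum in (2.2) is the square root of the right side of (4.9), so $\Omega\le\sqrt m(1+1/(5n))$ by (5.1). By Lemma 2.2, at an additional cost of $3e^{-\beta^2/2}$ in probability, we may also assume that
$$\|Ah\|\ge\tfrac34\sigma\|h\|\ \text{ on }K,\qquad\|As\|\le\tfrac{13}{12}\sqrt{Mm},\qquad\|Ae_0\|\ge\sigma/2.$$
For any $h$, the vector $h-\phi(h)_+\,s/m$ belongs to $K$. The triangle inequality therefore gives
$$\tfrac34\sigma\|h\|\le\|Ah\|+2\sqrt{M/m}\;\phi(h)_+\qquad\text{for all }h\in\mathbb R^N.\tag{5.5}$$

Testing the optimality condition of (5.3) at $x^*$ yields
$$\frac{\gamma\|r_{k-1}\|}{M}\,\phi(h_k)\le\langle h_{k-1}-h_k,h_k\rangle.$$
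Put $\ell=\sqrt M-6\beta\ge\sqrt M/2$ and $a_k=\ell\gamma\|Ae_{k-1}\|/M$. Multiply the last inequality by $\ell/(\|h_{k-1}\|\|h_k\|)$, and use (4.2) with $P_{U_{k-1}}Ae_k=0$. Whenever $h_0,\dots,h_{k-1}$ are linearly independent, this gives
$$\ell q_k+a_k\phi(e_k)\le\ell\langle e_{k-1},e_k\rangle\le\lambda p(e_k)+\Omega+2\beta.\tag{5.6}$$

We claim that $\|Ae_k\|\ge\sigma/2$ for all $k\le n$. Suppose that this holds for the indices below $k$. Then $r_0,\dots,r_{k-1}$ are nonzero and orthogonal, so (5.6) applies. Also,
$$a_k\ge\gamma/(4\kappa)\ge33\kappa\lambda.$$
Since $p(e_k)\le\phi(e_k)+\sqrt m$, $\beta\le\sqrt m$ and $\lambda\ge\sqrt2$, we get
$$(a_k-\lambda)\phi(e_k)\le\lambda\sqrt m+\Omega+2\beta\le4\lambda\sqrt m.$$
Thus $\phi(e_k)\le\sqrt m/(8\kappa)$, and (5.5) gives $\|Ae_k\|\ge\sigma/2$. This proves the claim.

Consequently (5.6) holds for $1\le k\le n$. By (4.1), we also have $\|Ae_k\|\le\frac76\sqrt M$ and $a_k\le\frac76\gamma$. Consider the weighted averages
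$$f=\frac1n\sum_{k=1}^na_ke_k,\qquad\Phi=\frac1n\sum_{k=1}^na_k\phi(e_k),\qquad \Pi=\frac1n\sum_{k=1}^na_kp(e_k).$$
Sublinearity gives $\phi(f)\le\Phi$. Orthogonality of the residuals gives $\|Af\|\le\frac{49}{36}\gamma\sqrt{M/n}$. With $\Delta=2\kappa\gamma\sqrt{m/n}$, inequality (5.5) then implies
$$0\le\Pi=\Phi-\langle s,f\rangle\le\Phi+\sqrt m\,\|f\|\le\Phi+3\kappa\Phi_++\Delta.$$
For either sign of $\Phi$, it follows that
$$\Phi\ge\frac{\Pi}{4\kappa}-\Delta\ge\frac\lambda n\sum_{k=1}^np(e_k)-\Delta.$$
Averaging (5.6) now gives
$$\frac\ell n\sum_{k=1}^nq_k\le\Omega+2\beta+\Delta\le\sqrt m\,\big(1+3\kappa\gamma/\sqrt n\big)+2\beta.$$
The arithmetic–geometric mean inequality proves (5.4). ∎

**Remark 5.4.** The solution of (5.3) is obtained by soft thresholding $x_k-\sum_{j\le k}c_jA^*r_j$. The coefficients $c_j$ solve a differentiable convex dual problem in $k+1$ variables, and they play the role of stepsize and inertial parameters. One gradient of this dual problem costs $O((k+1)N)$ operations and no product with $A$.

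## 6. LOWER BOUND THEOREM

A *matrix–vector algorithm* receives $y$, requests products $Av$ or $A^*u$, and returns a vector $\hat x$. The type and argument of each request may depend in any measurable way on $y$, on earlier answers and on an independent random seed. All other computation is free.

**Theorem 6.1.** *Let $E\subset\mathbb R^N$ be a subspace of dimension $d\le M$ and let $x_0\in E^\perp$, both known to the algorithm. Let $x^*-x_0$ be uniform on the unit sphere of $E$ and independent of $A$, and let $y=Ax^*$. If $8(n+1)\le d$, then every algorithm using at most $2n$ products satisfies, for all $\epsilon>0$,*
$$\mathbb P\big(\|\hat x-x^*\|\le\epsilon\big)\le2(n+1)\,\epsilon^2\Big(\frac{M}{d-4n-4}\Big)^n.\tag{6.1}$$

*Proof.* Give the algorithm $A|_{E^\perp}$, and condition on this map and on the seed. After subtracting $x_0$ and projecting the output onto $E$, we have a deterministic algorithm for an $M\times d$ standard Gaussian matrix, again called $A$. Its input is $y=Ax$, with $x$ uniform on the unit sphere.

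We may assume that it makes exactly $2n$ queries and that the vectors submitted to $A^*$ are orthonormal. Append $A\hat x$ as query $2n+1$. Let $V_i$ and $U_i$ be the spans of the vectors submitted to $A$ and to $A^*$ in the first $i$ queries. Put $X_i=V_i+A^*U_i$, so that $\dim X_i\le i$. Let $\mathcal F_i$ be generated by $x$, $y$ and the first $i$ answers. Lemma 2.4(i) applies to this filtration, with $Ax$ counted as an initial query.

For a subspace $X$ not containing $x$, define
$$\zeta(X)=P_X^\perp x/\|P_X^\perp x\|^2.$$
This is the unique vector of $X+\mathbb Rx$ that is orthogonal to $X$ and has inner product $1$ with $x$. Its norm is $1/\operatorname{dist}(x,X)$. If $v^\perp=P^\perp_{X+\mathbb Rx}v\ne0$, this characterization gives
$$\zeta(X+\mathbb Rv)=\zeta(X)-\frac{\langle v,\zeta(X)\rangle}{\|v^\perp\|^2}\,v^\perp.\tag{6.2}$$

Put $\zeta_i=\zeta(X_i)$, $\zeta_i'=\zeta(V_i)$ and $Z_i=\|\zeta_i\|^2$. Step 1 shows inductively that these are almost surely defined. The vector $\zeta_i'$ is the projection of $\zeta_i$ onto $V_i+\mathbb Rx$. The sequence $Z_i$ is nondecreasing, with $Z_0=1$ and $Z_{2n+1}\ge\|\hat x-x\|^{-2}$.

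Set $b_i=\langle u,A\zeta'_{i-1}\rangle$ if query $i$ is $A^*u$, and $b_i=0$ otherwise. Let $D=d-2n-3$.

*Step 1.* We show that, for every event $\mathcal E$ determined by $y$ and the first $i-1$ answers,
$$\mathbb E[(Z_i-Z_{i-1})\mathbf 1_{\mathcal E}]\le\frac1D\,\mathbb E[(b_i^2+Z_{i-1})\mathbf 1_{\mathcal E}].\tag{6.3}$$
The type of query $i$ is determined by the same data, so we may treat the two types separately.

Suppose that the query is $A^*u$. Put $v=A^*u$ and condition on $\mathcal F_{i-1}$. The component of $v$ orthogonal to $V_{i-1}+\mathbb Rx$ is standard Gaussian. Hence
$$\langle v,\zeta_{i-1}\rangle=b_i+\langle v,\zeta_{i-1}-\zeta'_{i-1}\rangle$$
is normal with mean $b_i$ and variance at most $Z_{i-1}$. It is independent of $v^\perp=P^\perp_{X_{i-1}+\mathbb Rx}v$, which is standard Gaussian in a space of dimension at least $d-2n$. The conditional mean of $\|v^\perp\|^{-2}$ is therefore at most $1/D$. By (6.2), $Z_i-Z_{i-1}=\langle v,\zeta_{i-1}\rangle^2/\|v^\perp\|^2$, and (6.3) follows.

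Suppose that the query is $Av$. Here we use a different conditioning. Represent $(A,x)$ as $(A_0B,B^*e)$, where $e$ is a fixed unit vector, $A_0$ is standard Gaussian, and $B$ is an independent Haar orthogonal matrix. Given $A_0$, the vector $y=A_0e$ is known, and each query can be answered by one product with $B$ or $B^*$.

Condition on $A_0$ and on the first $i-1$ of these products. They determine $\mathcal E$, $v$, $X_{i-1}$ and $Z_{i-1}$. By Lemma 2.4(ii), the direction of $P^\perp_{X_{i-1}}x$ is uniform in $X_{i-1}^\perp$, a space of dimension $d'\ge d-2n$. If $v\in X_{i-1}$, then $Z_i=Z_{i-1}$. Otherwise $Z_i-Z_{i-1}=Z_{i-1}\cot^2\vartheta$, where $\vartheta$ is the angle between this direction and $P^\perp_{X_{i-1}}v$. The conditional mean of $\cot^2\vartheta$ is $1/(d'-3)\le1/D$. This proves (6.3).

*Step 2.* Define
$$Y_i=\sum_{j\le i}b_j^2+\|P_{U_i}^\perp A\zeta_i'\|^2.$$
We show that $Y_i-M\|\zeta_i'\|^2$ is an $(\mathcal F_i)$-supermartingale with initial mean zero. Initially $\zeta_0'=x$ and $\mathbb EY_0=M$.

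A query to $A^*$ leaves $\zeta'$ unchanged. It moves $b_i^2$ from the second term of $Y$ to the first, so $Y$ is also unchanged.

At a query to $A$, formula (6.2) shows that $\zeta_i'-\zeta'_{i-1}$ is $\mathcal F_{i-1}$-measurable and orthogonal to $V_{i-1}+\mathbb Rx$. Thus $P_{U_{i-1}}^\perp A(\zeta_i'-\zeta'_{i-1})$ is conditionally centred, with mean square at most
$$M\|\zeta_i'-\zeta'_{i-1}\|^2=M\big(\|\zeta_i'\|^2-\|\zeta'_{i-1}\|^2\big).$$
This is the supermartingale inequality. Integrability of $Y_i$ and $Z_i$ follows by induction from this bound, (6.3), $b_i^2\le Y_{i-1}$ and $\|\zeta_i'\|^2\le Z_i$.

*Step 3.* Call a maximal block of consecutive queries to $A^*$ a run. There are at most $n$ runs. Let $T_j$ be the number of queries made before run $j+1$ begins, with $T_j=2n+1$ if there is no such run. Then $T_n=2n+1$. The event $\{T_j\ge i\}$ is determined by $y$ and the first $i-1$ answers.

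Put $z_j=\mathbb EZ_{T_j}$ and $z_{-1}=0$. We have $b_i=0$ for $i\le T_0$. For $j\ge1$, the queries after $T_{j-1}$ and up to $T_j$, if any, consist of one run followed by queries to $A$. Since $Y$ is constant during the run,
$$\sum_{i\le T_j}b_i^2\le Y_{T_{j-1}}.$$
Optional stopping gives $\mathbb EY_{T_{j-1}}\le Mz_{j-1}$. Summing (6.3) with $\mathcal E=\{T_j\ge i\}$, we obtain for all $j\ge0$
$$z_j\le1+\frac{Mz_{j-1}+(2n+1)z_j}{D}.$$
Now $D-(2n+1)=d-4n-4\ge d/2$. Hence $z_j\le2+Rz_{j-1}$, where $R=M/(d-4n-4)\ge1$. It follows that
$$\mathbb E\|\hat x-x\|^{-2}\le z_n\le2(n+1)R^n,$$
and Markov's inequality gives (6.1). ∎

Let $\mathcal N(N,M,m,\epsilon)$ be the least number of products with which some algorithm achieves
$$\mathbb P(\|\hat x-x^*\|\le\epsilon\|x^*\|)\ge\tfrac12$$
from $y=Ax^*$, for each $x^*$ with $m$ nonzero entries. The algorithm may depend on $N$, $M$, $m$ and $\epsilon$.

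**Corollary 6.2.** *Put $n_*=2\log(1/\epsilon)/\log(M/m)$, and let $\omega$ be as in Section 5. Along any sequence of parameters with $M\le N$ and*
$$\limsup\frac{\omega}{\sqrt M}<1,\qquad\frac{n_*}{\log(eN/m)}\to\infty,\qquad\frac{n_*}{m}\to0,$$
*we have*
$$\mathcal N(N,M,m,\epsilon)=(4+o(1))\,\frac{\log(1/\epsilon)}{\log(M/m)}.$$
*Algorithm 5.2, with a suitable $\gamma$, attains this count with success probability tending to one.*

*Proof.* The hypotheses imply that $m\to\infty$ and that $\kappa$ is eventually bounded. The cone $K$ contains a subspace of dimension $m-1$, so $\omega\ge\sqrt{m-2}$. Hence $\liminf M/m>1$. Fix $\delta\in(0,1)$.

For the upper bound, take
$$x_0=0,\qquad n=\lceil(1+\delta)n_*\rceil,\qquad\beta=(nm)^{1/4},\qquad\gamma=(n\Lambda)^{1/4}.$$
Since $\Lambda=o(n)$ and $n=o(m)$, the hypotheses of Theorem 5.3 eventually hold. Moreover, $\beta\to\infty$, $\beta=o(\sqrt m)$ and $\gamma=o(\sqrt n)$. The factor in (5.4) is thus $(1+o(1))\sqrt{m/M}$, and its $n$th power is eventually at most $\epsilon$. The algorithm uses at most $2n$ products.

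For the lower bound, apply Theorem 6.1 with $x_0=0$, a coordinate subspace $E$ of dimension $m$, and $n=\lfloor(1-\delta)n_*\rfloor$. Almost surely $x^*$ has norm one and $m$ nonzero entries. The right side of (6.1) equals
$$\exp\big(-(\delta+o(1))\,n_*\log(M/m)\big),$$
which tends to zero. So $2n$ products are eventually insufficient. Since $\delta$ is arbitrary, the result follows. ∎

**Remark 6.3.** Let $x_0$ be the indicator vector of a set $J$ of size $m$, and let $E$ consist of the vectors supported on $J$ with zero sum. Every signal in Theorem 6.1 then has support $J$, positive entries on $J$, and $\ell_1$ norm $m$. Thus the rate in Corollary 5.1, measured relative to $\|x_0-x^*\|$, is also asymptotically optimal in the range of Corollary 6.2. This remains so against algorithms that are given the support, the signs and the radius.

## 7. CONCLUSIONS

Keeping all the cuts behind the self-adaptive CQ step replaces the width $\omega$ in the Gaussian convergence rate by the smaller quantity $W(\alpha)$. For sparse vectors and low-rank matrices, our bounds on $W(\alpha)$ approach the square root of the number of degrees of freedom. For noiseless sparse recovery in the range of Corollary 6.2, this determines the optimal number of matrix–vector products, including the leading constant.

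The results count products with $A$ and $A^*$, and do not bound the work in the auxiliary problems (3.2) and (5.3). The probability bounds hold for each fixed signal, rather than simultaneously for all signals. The lower-order constants have not been optimized, and are too large to predict iteration counts at the problem sizes tested in [5].

## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994) 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.* 18 (2002) 441–453.

[3] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Probl.* 20 (2004) 1261–1266.

[4] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.* 28 (2012) 085004.

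[5] S. Kesornprom, P. Cholamjiak, A new iterative scheme using inertial technique for the split feasibility problem with application to compressed sensing, *Thai J. Math.* 18 (2020).

[6] D.L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *J. Amer. Math. Soc.* 22 (2009) 1–53.

[7] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014) 224–294.

[8] S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, *IEEE Trans. Inform. Theory* 64 (2018) 4129–4158.

[9] D.L. Donoho, A. Maleki, A. Montanari, Message-passing algorithms for compressed sensing, *Proc. Natl. Acad. Sci. USA* 106 (2009) 18914–18919.

[10] R. Berthier, A. Montanari, P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, *Inf. Inference* 9 (2020) 33–79.

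[11] P. Deift, T. Trogdon, The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic, *Quart. Appl. Math.* 79 (2021) 125–161.

[12] J.D. Blanchard, J. Tanner, K. Wei, CGIHT: conjugate gradient iterative hard thresholding for compressed sensing and matrix completion, *Inf. Inference* 4 (2015) 289–327.

[13] J. Liang, J. Fadili, G. Peyré, Activity identification and local linear convergence of forward–backward-type methods, *SIAM J. Optim.* 27 (2017) 408–437.

[14] M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, *Proc. Conference on Learning Theory*, 2020.

[15] A. Montanari, Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.

[16] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[17] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

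[18] F. Schöpfer, T. Schuster, A.K. Louis, Metric and Bregman projections onto affine subspaces and their computation via sequential subspace optimization methods, *J. Inverse Ill-Posed Probl.* 16 (2008) 479–506.

[19] N. Devanathan, S. Boyd, Polyak minorant method for convex optimization, *J. Optim. Theory Appl.* 203 (2024).

[20] J.J. Brust, M.A. Saunders, PLSS: a projected linear systems solver, *SIAM J. Sci. Comput.* 45 (2023).

[21] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.* 325 (2014) 333–366.

[22] J.W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, *Ann. Probab.* 13 (1985) 1364–1368.

[23] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

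[25] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317, Springer, 1988, 84–106.

[26] R.J. Adler, J.E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[27] Y.M. Lu, Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles, *IEEE Trans. Inform. Theory* 67 (2021) 8264–8272.
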